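# Convexity for Spatial ρ-Quantiles: a Quadratic-over-Linear Approach

Claude

*Autonomous unpublished manuscript*

Spatial ρ-quantiles minimize an asymmetric version of a radial convex loss. For piecewise smooth convex ρ and dimension $d\ge2$, Konen and Paindaveine (2022) proved that this asymmetric loss is convex at every quantile order exactly when $t^2/\rho(t)$ is concave, and they determined the largest convex order in the remaining cases. In this note, we give a short, self-contained proof of their theorem. The criterion follows, without any differentiation, from writing the loss of order one as a squared norm divided by $2t^2/\rho(t)$. The formula for the largest convex order follows from minimizing one quadratic polynomial. We also recover their existence and uniqueness results, and use the same representation to reprove their dichotomy for extreme quantiles of distributions that are not concentrated on a line, under their growth and moment conditions.

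*MSC 2020 subject classifications:* Primary 62H05; secondary 26B25.

*Keywords:* Convex objective functions, Expectiles, M-quantiles, Spatial quantiles.

## 1. Introduction

Univariate quantiles minimize an asymmetric absolute loss, a characterization that can be carried to spaces with no natural ordering. This route led Chaudhuri (1996) to spatial quantiles and, with a quadratic loss, Herrmann, Hofert and Mailhot (2018) to spatial expectiles. Konen and Paindaveine (2022), hereafter KP, placed both concepts in one family. We write $\mathcal S^{d-1}$ for the unit sphere of $\mathbb R^d$ and assume throughout that $d\ge2$.

**Definition 1** (KP). *Let $\rho:[0,\infty)\to[0,\infty)$ be a loss function and $Z$ a random $d$-vector with distribution $P$. For $\alpha\in[0,1]$ and $u\in\mathcal S^{d-1}$, put $H_{\alpha,u}(0):=0$,*
$$
H_{\alpha,u}(z):=\rho(\|z\|)\Big(1+\alpha\frac{\langle u,z\rangle}{\|z\|}\Big)\quad(z\ne0),
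\qquad
M_{\alpha,u}(\mu):=\mathrm E\big[H_{\alpha,u}(Z-\mu)-H_{\alpha,u}(Z)\big].
$$
*For $\alpha<1$, the minimizers of $M_{\alpha,u}$ are called the ρ-quantiles of $P$ of order $\alpha$ in direction $u$.*

The uniqueness, continuity and asymptotic results of KP rest on convexity of $H_{\alpha,u}$, which is not inherited from convexity of $\rho$. It is obvious for $\rho(t)=t$. Already for $\rho(t)=t^2$, Herrmann, Hofert and Mailhot (2018, Theorems 4.2–4.3) deduce it from a specially designed parallelogram inequality. Theorems 3.1–3.2 of KP settle the general question in terms of
$$
g(t):=t^2/\rho(t),\qquad t>0 .
$$
These two results form the main theorem reproved here.

Our starting point is the identity
$$
H_{1,u}(z)=\frac{\big\|\,z+\|z\|u\,\big\|^2}{2g(\|z\|)},\qquad z\neq0, \tag{1}
$$
obtained by expanding the square. It brings in the quadratic-over-linear function $(w,\gamma)\mapsto\|w\|^2/\gamma$, whose convexity is classical (Boyd and Vandenberghe, 2004, Chapter 3). The usual composition rules do not apply, since $z+\|z\|u$ is not affine in $z$ and $g(\|z\|)$ need not be concave in $z$. After linearization, however, both defects are multiples of $\|z\|$, and their sum has the right sign. The criterion can thus be proved with no Hessian matrix and no separate treatment of the points where $\rho$ is not smooth.

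The formula for the largest convex order contains $\rho''$, and there we do compute a second derivative, along a line. We claim no originality for that idea. What keeps the argument short is that the resulting condition is a single quadratic inequality whose range constraint turns out to be automatic. We have worked from the main text of KP, without access to its technical appendices, and we use none of its results.

The note is organized as follows. Section 2 lists the assumptions and deals with existence. Section 3 states the main theorem and its corollary on uniqueness. Section 4 applies (1) to extreme quantiles, and Section 5 comments on extensions. Proofs are given in Appendices A–C. The proof of the main theorem, in Appendices B.1–B.2, is independent of the other proofs.

## 2. Existence

As in KP, let $\mathcal C$ be the class of convex functions $\rho:[0,\infty)\to[0,\infty)$ that vanish exactly at zero and are twice continuously differentiable on a set $\mathcal D_\rho\subseteq(0,\infty)$ omitting only finitely many points of each bounded subinterval. Let $\psi$ be the left derivative of $\rho$, with $\psi(0):=0$. By convexity, $\rho(t)/t$ is nondecreasing and at most $\psi(t)$, and $\rho$ is continuous and strictly increasing. Since $0\le H_{\alpha,u}(z)\le2\rho(\|z\|)$, the map $H_{\alpha,u}$ is continuous, also at the origin.

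We write $P\in\mathcal P^\rho_d$ if $\mathrm E[\psi(\|Z-\mu\|)]<\infty$ for every $\mu\in\mathbb R^d$. The standing moment assumption of KP implies this condition.

**Proposition 2.1** (KP, Theorem 2.1). *Let $\rho\in\mathcal C$, $P\in\mathcal P_d^\rho$, $\alpha\in[0,1]$ and $u\in\mathcal S^{d-1}$. Then $M_{\alpha,u}$ is finite on $\mathbb R^d$, and it has a minimizer if $\alpha<1$.*

## 3. Convexity and uniqueness

If $H_{\alpha,u}$ is convex, then so is $M_{\alpha,u}$ for every $P\in\mathcal P_d^\rho$, and a Dirac measure gives the converse. Now, $H_{0,u}=\rho(\|\cdot\|)$ is convex and $H_{\alpha,u}$ is affine in $\alpha$. The orders $\alpha\in[0,1]$ for which $H_{\alpha,u}$ is convex therefore form a closed interval $[0,\alpha_\rho]$. By rotation, this interval does not depend on $u$. The main theorem identifies it.

**Theorem 3.1** (KP, Theorems 3.1–3.2). *Let $\rho\in\mathcal C$ and $d\ge2$.*

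*(i) We have $\alpha_\rho=1$ if and only if $g$ is concave on $(0,\infty)$.*

*(ii) If $g$ is not concave, then $\mathcal D_\rho^{\rm cv}:=\{t\in\mathcal D_\rho:g''(t)>0\}$ is nonempty and*
$$
\alpha_\rho=\inf_{t\in\mathcal D_\rho^{\rm cv}}\sqrt{\frac{q_t(4p_t^2-4p_t-q_t)}{4(p_t-1)^2(q_t+1)}}<1,
$$
*where*
$$
p_t:=\frac{t\rho'(t)}{\rho(t)},\qquad q_t:=\frac{t^2\rho''(t)}{t\rho'(t)-\rho(t)} .
$$

Our proof of (i) gives slightly more. For any function $\rho$ that is positive on $(0,\infty)$, with no smoothness or convexity assumed, $H_{1,u}$ is convex if and only if $g$ is concave.

For $\rho(t)=t^p$ with $p\ge1$, we have $g(t)=t^{2-p}$, so that $\alpha_\rho=1$ exactly when $p\le2$. For $p>2$, we have $p_t=q_t=p$ and
$$
\alpha_\rho^2=1-\frac{(p-2)^2}{4(p-1)^2(p+1)} .
$$
For Huber losses, $q_t=0$ on the linear part, which gives $\alpha_\rho=0$.

Below the order $\alpha_\rho$, convexity can be upgraded to strict convexity.

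**Corollary 3.1** (KP, Theorem 3.3). *Let $\rho\in\mathcal C$ and $P\in\mathcal P_d^\rho$. Suppose that $\rho$ is strictly convex or that $P$ is not concentrated on a line. If $\alpha\in[0,\alpha_\rho)\cup\{0\}$ and $u\in\mathcal S^{d-1}$, then $M_{\alpha,u}$ is strictly convex and has exactly one minimizer.*

## 4. Extreme quantiles

For power losses, the exponent $p=2$ also separates two behaviors of quantiles as $\alpha\to1$. Identity (1) explains this coincidence. When $\mu$ recedes in direction $u$, the numerator of $H_{1,u}(z-\mu)$ tends to the squared distance from $z$ to the line along which $\mu$ moves. The behavior of the loss is then governed by $g$.

**Theorem 4.1** (see KP, Theorems 7.1–7.2). *Let $\rho\in\mathcal C$, and suppose that $P\in\mathcal P_d^\rho$ is not concentrated on a line.*

*(i) Let $g$ be concave, and let $\mu_n$ be the ρ-quantile of order $\alpha_n\in[0,1)$ in direction $u_n$, where $\alpha_n\to1$. Then $\|\mu_n\|\to\infty$. If $u_n\to u$, then $\mu_n/\|\mu_n\|\to u$.*

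*(ii) Let $\rho(t)/t^2\to\infty$ as $t\to\infty$, and suppose that $\mathrm E[\rho(\|Z\|)]<\infty$ or that $\liminf_{t\to\infty}\rho(t)/t^3>0$. Then the ρ-quantiles of all orders and directions form a bounded set.*

Part (i) dispenses with the assumption by which KP make $M_{\alpha,u}$ differentiable. For $\rho(t)=t$, it is due to Girard and Stupfler (2017) in the non-atomic case and to Paindaveine and Virta (2021) in general, and we follow their compactness argument. KP append to Part (ii) a statement on depth, which we do not consider.

## 5. Perspectives for future research

The proof of Theorem 3.1 applies verbatim in any real inner product space of dimension at least two. It may therefore be useful for the Hilbert space M-quantiles studied by Konen and Paindaveine (2025). Our proofs of Proposition 2.1 and Theorem 4.1(i), in contrast, use compactness of bounded closed sets. It would also be natural to extend Theorem 3.1(ii) to convex losses that are not piecewise smooth, which we have not attempted.

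## Appendix A. Proof for Section 2

Write $H=H_{\alpha,u}$. We first show that
$$
H(w)-H(z)\ge-4\psi(\|z\|)\,\|w-z\|\qquad\text{for all }w,z\in\mathbb R^d. \tag{2}
$$
This is clear for $z=0$, and by continuity we may assume $w\neq0$. With $\hat z:=z/\|z\|$ and $\hat w:=w/\|w\|$,
$$
H(w)-H(z)=\{\rho(\|w\|)-\rho(\|z\|)\}(1+\alpha\langle u,\hat w\rangle)+\alpha\rho(\|z\|)\langle u,\hat w-\hat z\rangle .
$$
Each term is at least $-2\psi(\|z\|)\|w-z\|$. For the first, use convexity of $\rho$. For the second, use $\rho(t)\le t\psi(t)$ and $\|z\|\,\|\hat w-\hat z\|\le2\|w-z\|$.

Applying (2) in both orders gives
$$
-4\|\mu\|\psi(\|Z\|)\le H(Z-\mu)-H(Z)\le4\|\mu\|\psi(\|Z-\mu\|). \tag{3}
$$
Hence $M_{\alpha,u}(\mu)$ is finite, and it is continuous in $(\alpha,u)$ for fixed $\mu$. By Fatou's lemma, it is lower semicontinuous in $(\alpha,u,\mu)$ and satisfies
$$
\liminf_{\|\mu\|\to\infty}M_{\alpha,u}(\mu)/\|\mu\|\ge(1-\alpha)\rho(1).
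$$
A minimizer therefore exists if $\alpha<1$. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3.1(i)

Write $H=H_{1,u}$.

*Sufficiency.* Let $g$ be concave. A supremum of convex functions is convex, so it is enough to find, for each $z_0$, a convex function $L\le H$ with $L(z_0)=H(z_0)$. For $z_0=0$, take $L=0$.

Otherwise, let $t:=\|z_0\|$ and choose a supporting line of $g$ at $t$, so that $g(r)\le a+br$ for all $r>0$, with equality at $r=t$. Since $g>0$, letting $r\to0$ shows that $a\ge0$. Put
$$
m:=\frac{z_0+tu}{g(t)},\qquad L(z):=\big\langle m,\,z+\|z\|u\big\rangle-\tfrac12\,(a+b\|z\|)\,\|m\|^2 .
$$
For $\gamma>0$, we have $\|w\|^2/(2\gamma)\ge\langle m,w\rangle-\gamma\|m\|^2/2$, with equality if $w=\gamma m$. By (1), it follows that $L\le H$ away from the origin, with equality at $z_0$. Also, $L(0)\le0=H(0)$.

Finally, $\|z_0+tu\|^2=2t\langle z_0+tu,u\rangle$ gives $\langle m,u\rangle=(a+bt)\|m\|^2/(2t)$. Therefore
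$$
L(z)=\langle m,z\rangle+\frac{a\|m\|^2}{2t}\,(\|z\|-t),
$$
which is convex because $a\ge0$.

*Necessity.* Let $H$ be convex. Then $\rho(t)=H(tu)/2$ is continuous on $(0,\infty)$, and so is $g$. Pick a unit vector $e\perp u$. For $t>0$ and $y\in\mathbb R$, the point $z=-tu+\varepsilon ye$ satisfies $z+\|z\|u=\varepsilon ye+O(\varepsilon^2)$, so that (1) yields
$$
\lim_{\varepsilon\to0}\ 2\varepsilon^{-2}H(-tu+\varepsilon ye)=y^2/g(t).
$$
As a pointwise limit of convex functions, $y^2/g(t)$ is convex on $(0,\infty)\times\mathbb R$. Hence the set
$$
\{(t,y):y^2/g(t)-y\le0\}=\{(t,y):0\le y\le g(t)\}
$$
is convex, which means that $g$ is concave. ∎

### B.2. Proof of Theorem 3.1(ii)

We use an elementary fact. Let $f$ be continuous on an open interval and $C^2$ off a locally finite set, and suppose that $f'$ has a finite nonnegative jump at each point of that set. Then $f$ is convex if and only if $f''\ge0$ off the set, since both properties mean that $f'$ is nondecreasing. This applies to $-g$, because $-g'=t^2\rho'/\rho^2-2t/\rho$ and $\rho$ is convex. As $g$ is not concave, $\mathcal D_\rho^{\rm cv}$ is nonempty.

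*Restriction to lines.* Since $H_{\alpha,u}$ is continuous and $d\ge2$, it is convex if and only if it is convex on every line missing the origin. On such a line, it is the product of the convex function $\rho(\|\cdot\|)$ and a smooth nonnegative function, so its derivative has only nonnegative jumps. Moreover, the norm takes each value at most twice on a line. By the above fact, $H_{\alpha,u}$ is convex if and only if its second derivative along these lines is nonnegative at all points with norm in $\mathcal D_\rho$.

Fix $t\in\mathcal D_\rho$. Such a line through a point of norm $t$ has the form $s\mapsto tv+s(\xi v+\eta w)$, with $v,w$ orthonormal and $\eta\ne0$. Put $x:=\alpha\langle u,v\rangle$, $y:=\alpha\langle u,w\rangle$ and $h(r):=\rho(r)/r$. Along the line, $H_{\alpha,u}$ equals
$$
f(s)=\rho(r(s))+h(r(s))\{tx+s(\xi x+\eta y)\},\qquad r(s):=\sqrt{(t+s\xi)^2+s^2\eta^2}.
$$
From now on, $\rho,h,g$ and their derivatives are evaluated at $t$, and $p=p_t$, $q=q_t$. Using $r'(0)=\xi$, $r''(0)=\eta^2/t$ and $th''+2h'=\rho''$, we get
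$$
f''(0)=(1+x)\rho''\,\xi^2+2yh'\,\xi\eta+(\rho'/t+xh')\,\eta^2 . \tag{4}
$$
Direct differentiation also gives
$$
h'=(p-1)\rho/t^2\ge0,\qquad \rho\, g''=2(p-1)^2-t^2\rho''/\rho .
$$
If $p=1$, then (4) is nonnegative and $g''\le0$, so that $t$ imposes no constraint on $\alpha$ and lies outside $\mathcal D^{\rm cv}_\rho$. Assume then that $p>1$, and put
$$
k:=\frac p{p-1}>1,\qquad \delta:=1-\frac q{2(p-1)}=\frac{\rho\, g''}{2(p-1)^2}.
$$

*The quadratic polynomial.* Divided by $h'$, the form (4) becomes
$$
q(1+x)\xi^2+2y\xi\eta+(k+x)\eta^2 .
$$
Its diagonal coefficients are nonnegative, so it is nonnegative if and only if $y^2\le q(1+x)(k+x)$. We always have $x^2+y^2\le\alpha^2$, and every point of the circle $x^2+y^2=\alpha^2$ is attained with $v,w$ in a plane containing $u$. The constraint imposed by $t$ is therefore
$$
\alpha^2\le F(x)\qquad\text{for all }x\in[-\alpha,\alpha], \tag{5}
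$$
where
$$
F(x):=x^2+q(1+x)(k+x)=1-2\delta(1+x)+(1+q)(1+x)^2 .
$$

If $g''\le0$, then $\delta\le0$ and $F\ge1$ on $[-1,1]$, so that (5) holds for every $\alpha\in[0,1]$.

If $g''>0$, then $F$ is minimized over $\mathbb R$ at $x_*:=-1+\delta/(1+q)>-1$, with value
$$
\beta_t:=1-\frac{\delta^2}{1+q}=\frac{q(4p^2-4p-q)}{4(p-1)^2(q+1)}<1 .
$$
Thus (5) holds when $\alpha^2\le\beta_t$. The first expression for $F$ shows that $\beta_t\ge x_*^2$. Hence, when $\alpha^2>\beta_t$, the point $x_*$ lies in $[-\alpha,\alpha]$ and violates (5).

We conclude that $H_{\alpha,u}$ is convex if and only if $\alpha^2\le\beta_t$ for all $t\in\mathcal D_\rho^{\rm cv}$. ∎

### B.3. Proof of Corollary 3.1

Write $\alpha=\lambda\alpha_\rho$ with $\lambda\in[0,1)$. Then $M_{\alpha,u}=(1-\lambda)M_{0,u}+\lambda M_{\alpha_\rho,u}$, where both terms are convex. It suffices to show that $M_{0,u}$ is strictly midpoint convex, and we argue as Milasevic and Ducharme (1987) did for the spatial median. For $\mu_1\neq\mu_2$,
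$$
\rho\Big(\Big\|z-\frac{\mu_1+\mu_2}2\Big\|\Big)\le\rho\Big(\frac{\|z-\mu_1\|+\|z-\mu_2\|}2\Big)\le\frac{\rho(\|z-\mu_1\|)+\rho(\|z-\mu_2\|)}2 .
$$
The first inequality is strict unless $z-\mu_1$ and $z-\mu_2$ lie on a common halfline from the origin. In that case, $z$ is on the line through $\mu_1$ and $\mu_2$, and $\|z-\mu_1\|\ne\|z-\mu_2\|$, which makes the second inequality strict if $\rho$ is strictly convex. Under either assumption, strict inequality thus holds with positive probability. Subtracting $\rho(\|z\|)$ and integrating proves strict convexity, and Proposition 2.1 provides the minimizer. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1(i)

We first show that $M_{1,u}$ has no minimizer, for any $u$. Fix $w\in\mathbb R^d$, write $w-su=xu+y$ with $y\perp u$, and put $r:=\|w-su\|$. Note that $y$ does not depend on $s$. For large $s$ we have $x<0$, and (1) reads
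$$
H_{1,u}(w-su)=\frac{\|y\|^2+\|y\|^4/(r-x)^2}{2g(r)} .
$$
Being positive and concave on $(0,\infty)$, $g$ is nondecreasing. So this function of $s$ is eventually strictly decreasing if $y\ne0$, and eventually zero if $y=0$. It is convex by Theorem 3.1(i), hence strictly decreasing, respectively nonincreasing, on all of $\mathbb R$. Take $w=Z-\mu$. Since $P$ is not concentrated on $\mu+\mathbb Ru$, we get $M_{1,u}(\mu+u)<M_{1,u}(\mu)$ for every $\mu$.

If $\|\mu_n\|\not\to\infty$, then $(\mu_n,u_n)$ converges along a subsequence to some $(\mu,u)$. By the continuity properties in Appendix A, along this subsequence,
$$
M_{1,u}(\mu)\le\liminf_n M_{\alpha_n,u_n}(\mu_n)\le\lim_n M_{\alpha_n,u_n}(\mu+u)=M_{1,u}(\mu+u),
$$
a contradiction.

Now let $u_n\to u$, and pass to any subsequence along which $\mu_n/\|\mu_n\|$ has a limit $v$. Since $\rho$ and $g$ are nondecreasing, $1\le\rho(t)/\rho(s)\le(t/s)^2$ for $0<s\le t$. Hence $\rho(\|z-\mu_n\|)/\rho(\|\mu_n\|)\to1$ for every $z$, and
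$$
\frac{H_{\alpha_n,u_n}(z-\mu_n)-H_{\alpha_n,u_n}(z)}{\rho(\|\mu_n\|)}\to1-\langle u,v\rangle .
$$
By (3), the left side is at least $-4\psi(\|z\|)/\rho(1)$ once $\|\mu_n\|\ge1$. Its integral is nonpositive, because $M_{\alpha_n,u_n}(\mu_n)\le M_{\alpha_n,u_n}(0)=0$. Fatou's lemma gives $\langle u,v\rangle\ge1$, that is, $v=u$. ∎

### C.2. Proof of Theorem 4.1(ii)

Since $H_{0,u}\ge H_{1,u}/2$, we have $H_{\alpha,u}\ge H_{1,u}/2$ for all $\alpha\in[0,1]$. Keeping only the component orthogonal to $u$ in (1), we obtain
$$
H_{\alpha,u}(z-\mu)\ge\frac{\operatorname{dist}(z,\mu+\mathbb Ru)^2}{4g(\|z-\mu\|)},\qquad z\ne\mu. \tag{6}
$$
Choose a closed ball $B$, centered at the origin, whose interior contains three noncollinear points of the support of $P$. The covariance matrix $\Sigma$ of $Z$ given $Z\in B$ has rank at least two. Thus, for every line $\ell$,
$$
\int_B\operatorname{dist}(z,\ell)^2\,dP(z)\ge P[B]\{\operatorname{tr}\Sigma-\lambda_{\max}(\Sigma)\}=:c>0 .
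$$

Put $K_\mu(z):=\min\{2\rho(\|z\|),4\|\mu\|\psi(\|z\|)\}$. By (3) and $0\le H_{\alpha,u}\le2\rho(\|\cdot\|)$, the integrand defining $M_{\alpha,u}(\mu)$ is at least $-K_\mu$. For $\mu\notin B$ and $z\in B$, we moreover have $H_{\alpha,u}(z)\le2\rho(\|z\|)=K_\mu(z)$. Using (6) on $B$, we get
$$
M_{\alpha,u}(\mu)\ge\frac{c}{4\sup_{z\in B}g(\|z-\mu\|)}-\mathrm E[K_\mu(Z)],\qquad\mu\notin B,
$$
a bound that does not depend on $(\alpha,u)$.

Let $\|\mu\|\to\infty$. The first term diverges, because $g(t)\to0$. If $\mathrm E[\rho(\|Z\|)]<\infty$, then the second term stays bounded. If $\liminf_{t\to\infty}\rho(t)/t^3>0$, then the first term eventually exceeds a positive multiple of $\|\mu\|$, whereas $\mathrm E[K_\mu(Z)]=o(\|\mu\|)$ by dominated convergence. In both cases, $M_{\alpha,u}(\mu)>0=M_{\alpha,u}(0)$ outside a ball that does not depend on $(\alpha,u)$. This ball contains all ρ-quantiles. ∎
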